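# A SHORT PROOF OF THE BOUNDARY CORRECTED EXPANSION OF NEAREST NEIGHBOR MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liitiäinen, Corona and Lendasse found the first boundary correction to the moments of the $k$-th nearest neighbor distance in a sample of $M$ independent points. Their theorem concerns a Lipschitz density, bounded away from zero and with a Hölder continuous gradient, on a polytope or on a bounded open set with a $C^2$ boundary. We give a short proof under the same assumptions. The classical quantile transform reduces the problem to a deterministic one about balls of a prescribed probability mass, which is solved by comparison with a half-space and Fubini's theorem. No truncation, tail estimate, coupling or tubular neighborhood theorem is needed.

The argument also sharpens the remainder. The new bound is a single power of $k/M$, holds for all $k<M$ and has no logarithmic factor.

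**Keywords:** nearest neighbor, boundary correction, quantile transform, asymptotics

## 1 INTRODUCTION

This paper concerns the effect of a boundary on nearest neighbor distances. Let $X_1,\dots,X_M$ be independent random points with a common density $p$ on a bounded open set $\mathcal C\subset\mathbb R^m$. Let $d_k$ be the distance from $X_1$ to its $k$-th nearest neighbor, and let $\alpha>0$.

Under regularity assumptions on $p$ and $\mathcal C$, Evans, Jones and Schmidt [3] proved that for fixed $k$ and $M\to\infty$,

$$M^{\alpha/m}E[d_k^\alpha]\to V_m^{-\alpha/m}\frac{\Gamma(k+\alpha/m)}{\Gamma(k)}\int_{\mathcal C}p^{1-\alpha/m}\,dx, \tag{1}$$

where $V_m$ is the volume of the unit ball. This limit underlies the nearest neighbor estimators of Rényi entropies. Liitiäinen, Corona and Lendasse [5] identified the next term, an integral over $\partial\mathcal C$, under the assumptions recalled in Section 2.2. A journal version appeared as [6]; our comparisons refer to the report [5]. We know of no proof by other authors.

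The proof in [5] truncates $d_k$, bounds the resulting tails, and couples the sample with two auxiliary samples in order to reach the uniform distribution on a cube. Six lemmas are devoted to flattening the boundary and constructing normal coordinates around it. Our aim is to obtain the whole theorem without this machinery. Two changes make that possible.

First, we fix the *mass* of a ball instead of its radius. Then $k$ and $M$ enter only through the moments of one Beta variable. Near the boundary, the radius is described by a single 1-Lipschitz function, which absorbs the curvature of $\partial\mathcal C$ and the variation of $p$ in one step. Second, we integrate along parallel lines instead of normals. The volume element is then exactly the surface element times the element of depth, so a curved boundary raises no question of injectivity and produces no Jacobian error.

The individual tools are known. Percus and Martin [7] obtained nearest neighbor moments on closed manifolds by integrating the inverse of the ball volume against a Beta density. Berrett, Samworth and Yuan [1] use the same representation for the bias of entropy estimators, and their Example 1 treats the endpoints of an interval exactly. That the radius of a ball of given mass is a 1-Lipschitz function of its center is familiar from the theory of the distance to a measure [2]. Localization followed by volume preserving graph coordinates is standard in spectral asymptotics; see for example [4]. From [5] we keep the half-space model, the idea of integrating over the depth, the cancellation of the gradient term at interior points, and the removal of a neighborhood of the edges of a polytope. Our contribution is to combine these into a short proof. No result of the cited papers is assumed.

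Section 2 states the results. Section 3 records two elementary properties of $\mathcal C$, and Section 4 contains the quantile transform and the pointwise estimates. These are integrated in Section 5.

## 2 MAIN RESULTS

### 2.1 Basic Definitions

We write $B(x,r)$ for the open Euclidean ball, $\lambda$ for Lebesgue measure, $dS$ for the surface element, and $e_1,\dots,e_m$ for the coordinate vectors. The ball of unit volume has radius $v=V_m^{-1/m}$. For $1\le k<M$, the distance $d_k$ is the $k$-th smallest of the numbers $\|X_i-X_1\|$, $2\le i\le M$. Constants, including those in $O(\cdot)$, depend only on $\mathcal C$, $p$, $\alpha$ and the constants in (A2) below.

The volume of a ball whose center lies at signed depth $s\in\mathbb R$ in a half-space is

$$H(s,r)=\lambda\{w\in B(se_1,r): w_1>0\},$$

and we set $h(r)=H(1,r)$. Note that $H(\theta s,\theta r)=\theta^mH(s,r)$ for $\theta>0$.

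For $x\in\mathcal C$ and $0<t<1$, define

$$\omega_x(r)=\int_{B(x,r)\cap\,\mathcal C}p(w)\,dw,\qquad q(x,t)=\min\{r\ge0:\omega_x(r)\ge t^m\}.$$

The function $\omega_x(r)$ is continuous in $(x,r)$ and nondecreasing in $r$. Hence $q$ is measurable, $0<q\le\operatorname{diam}\mathcal C$, and

$$\omega_x(q(x,t))=t^m,\qquad\quad q(x,t)\le r\iff t^m\le\omega_x(r). \tag{2}$$

By a *polytope* we mean the interior of a finite union of compact convex $m$-dimensional polytopes. It need not be convex or connected. Its boundary is covered by the finitely many distinct hyperplanes $\Pi_i$ spanned by the facets of the convex pieces.

### 2.2 The Expansion of the Moments

The assumptions are those of [5]. They involve the condition

$$\operatorname{interior}(\bar{\mathcal C})=\mathcal C, \tag{3}$$

which every polytope satisfies.

**(A1)** The dimension is $m\ge2$, the set $\mathcal C$ is bounded, open and satisfies (3), and $\partial\mathcal C$ is a compact $(m-1)$-dimensional $C^2$ submanifold of $\mathbb R^m$.

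**(A2)** There are constants $c_p,L>0$ and $1<\xi\le2$ with the following properties. On $\bar{\mathcal C}$, the density is $L$-Lipschitz and $c_p^{-1}<p<c_p$. For $x,y\in\mathcal C$, we have $\|\nabla p(x)-\nabla p(y)\|\le L\|x-y\|^{\xi-1}$.

The coefficients of the expansion are

$$A_0=v^\alpha\int_{\mathcal C}p^{1-\alpha/m}\,dx,\qquad A_1=(D-v^{\alpha+1})\int_{\partial\mathcal C}p^{1-(\alpha+1)/m}\,dS,$$

where

$$D=\frac1m\int_0^1a^{-\alpha-2}\,h(1/a)^{-(\alpha+1)/m-1}\,h'(1/a)\,da.$$

**Theorem 1.** *Let $\alpha>0$. Assume (A2), and assume that $\mathcal C$ is a polytope or satisfies (A1). Then for all $1\le k<M$,*

$$E[d_k^\alpha]=A_0\,\frac{\Gamma(k+\frac\alpha m)\Gamma(M)}{\Gamma(k)\Gamma(M+\frac\alpha m)}+A_1\,\frac{\Gamma(k+\frac{\alpha+1}m)\Gamma(M)}{\Gamma(k)\Gamma(M+\frac{\alpha+1}m)}+R, \tag{4}$$

*where, with $c$ independent of $k$ and $M$,*

$$|R|\le c\,(k/M)^{(\alpha+\xi)/m}. \tag{5}$$

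*In particular, for $M>2k$ and every $0<\gamma<1$,*

$$|R|\le cM^ke^{-\gamma^mM}+c\gamma^{\alpha+\xi}. \tag{6}$$

This contains Theorem 1 of [5]. The bound stated there is (6) with an unspecified constant $K>0$ in the exponent and three further nonnegative terms. For fixed $k$, the rate in [5] is $O(M^{-(\alpha+\xi)/m}\log^{2+\alpha+m}M)$, and (5) removes the logarithm.

We shall deduce Theorem 1 from a statement that involves no sample.

**Theorem 2.** *Under the assumptions of Theorem 1, uniformly for $0<t<1$,*

$$F(t):=\int_{\mathcal C}q(x,t)^\alpha p(x)\,dx=A_0t^\alpha+A_1t^{\alpha+1}+O(t^{\alpha+\xi}).$$

**Example 1.** Take $\mathcal C=(0,1)$, $p=1$ and $\alpha=1$. Then $v=1/2$ and $h(r)=1+r$ for $r>1$, which gives $D=3/8$, $A_0=1/2$ and $A_1=1/4$. Directly, $q(x,t)=\max\{t/2,\,t-x,\,t-1+x\}$, so $F(t)=t/2+t^2/4$ with no remainder. By Lemma 3 below,

$$E[d_k]=\frac{k}{2M}+\frac{k(k+1)}{4M(M+1)}.$$

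For $M=2$ and $k=1$ this is the familiar value $E|X_1-X_2|=1/3$.

## 3 PROPERTIES OF THE SET $\mathcal C$

### 3.1 Local Form of the Boundary

A *chart* is a cylinder $Z=\Delta\times(-\eta,\eta)$, with $\Delta=\{y\in\mathbb R^{m-1}:\|y\|<\eta\}$ in some Cartesian coordinates $(y,s)$, such that

$$\mathcal C\cap Z=\{(y,s)\in Z:s>f(y)\}.$$

Here $f$ is a $C^2$ function on $\Delta$ with $f(0)=0$, $\|\nabla f\|\le1$ and bounded second derivatives. We call $s-f(y)$ the *height* of the point $(y,s)$. The height is 2-Lipschitz, so

$$\text{a ball }B(x,r)\subset Z\text{ lies in }\mathcal C\text{ whenever the height of }x\text{ is at least }2r. \tag{7}$$

**Lemma 1.** *Let $z\in\partial\mathcal C$.*

*(a) If (A1) holds, then $z$ lies in a chart.*

*(b) If $\mathcal C$ is a polytope and $B(z,r)$ meets only one of the hyperplanes $\Pi_i$, then $\mathcal C\cap B(z,r)$ is one of the two open half-balls determined by that hyperplane.*

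*Proof.* For (a), take $z$ as the origin and the tangent plane at $z$ as $\{s=0\}$. By the inverse function theorem, $\partial\mathcal C$ is near $z$ the graph of a $C^2$ function $f$ with $f(0)=0$ and $\nabla f(0)=0$. For small $\eta$ the required bounds on $f$ hold, and the graph divides $Z$ into two connected open sides. For (b), let $Z=B(z,r)$ and let the sides be the two half-balls.

In both cases neither side meets $\partial\mathcal C$, so each is contained in $\mathcal C$ or disjoint from it. The nonempty open set $\mathcal C\cap Z$ meets at least one side. If it contained both, then $Z\subset\bar{\mathcal C}$, and (3) would give $z\in\mathcal C$. Thus exactly one side lies in $\mathcal C$. The dividing surface is in the closure of the other side, so it misses the open set $\mathcal C$. □

### 3.2 Balls of a Given Mass

From now on, the assumptions of Theorem 1 are in force.

**Lemma 2.** *There is a constant $b\ge vc_p^{1/m}$ such that $q(x,t)\le bt$ for all $x\in\mathcal C$ and $0<t<1$.*

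*Proof.* Since $q$ is bounded, only small $t$ matter. By (2) and $p>c_p^{-1}$, it is enough to find $c>0$ such that $\lambda(B(x,r)\cap\mathcal C)\ge cr^m$ for all $x\in\mathcal C$ and all small $r$.

If $\mathcal C$ is a polytope, then $x$ lies in one of its convex pieces $P$. The set $B(x,r)\cap\mathcal C$ contains the image of the interior of $P$ under the homothety with center $x$ and ratio $r/\operatorname{diam}P$.

Assume (A1). If $B(x,r)$ misses $\partial\mathcal C$, it lies in $\mathcal C$. Otherwise, by compactness of $\partial\mathcal C$, it lies in a chart as soon as $r$ is below a fixed threshold. By (7), $B(x,r)\cap\mathcal C$ then contains $B(x+\frac r2e_m,\frac r4)$. □

## 4 AUXILIARY RESULTS FOR NEAREST NEIGHBORS

### 4.1 The Quantile Transform

The following classical representation (compare [1, 7]) is the only probabilistic step.

**Lemma 3.** *Let $T>0$ be a random variable such that $T^m$ has the $\mathrm{Beta}(k,M-k)$ distribution. Then $E[d_k^\alpha]=E[F(T)]$. Moreover, for $\sigma>0$,*

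$$E[T^\sigma]=\frac{\Gamma(k+\sigma/m)\Gamma(M)}{\Gamma(k)\Gamma(M+\sigma/m)}\le\lceil\sigma/m\rceil!\;(k/M)^{\sigma/m}. \tag{8}$$

*Proof.* Let $U_2,\dots,U_M$ be independent and uniform on $(0,1)$. By (2), the variables $q(x,U_i^{1/m})$ have the same joint law as the distances $\|X_i-x\|$, $i\ge2$. The $k$-th smallest $U_i$ has the law of $T^m$, and $q(x,\cdot)$ is nondecreasing. Hence, given $X_1=x$, the distance $d_k$ has the law of $q(x,T)$. Integration against $p(x)\,dx$ proves the first claim.

The equality in (8) is the Beta integral. With $j=\lceil\sigma/m\rceil$ it gives

$$E[T^{mj}]=\prod_{i=0}^{j-1}\frac{k+i}{M+i}\le j!\,(k/M)^j,$$

and Jensen's inequality $E[T^\sigma]\le E[T^{mj}]^{\sigma/(mj)}$ completes the proof. □

### 4.2 The Half-Space

The function $H$ is continuous. For fixed $s$, it vanishes for $r\le\max\{0,-s\}$ and then increases strictly to infinity. We may therefore define $\psi:\mathbb R\to(0,\infty)$ by

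$$H(s,\psi(s))=1.$$

**Lemma 4.** *The function $\psi$ is 1-Lipschitz. It satisfies $\psi\ge v$, with equality on $[v,\infty)$, and*

$$\kappa:=\int_0^\infty(\psi(s)^\alpha-v^\alpha)\,ds=D-v^{\alpha+1}.$$

*Proof.* The inclusion $B(se_1,r)\subset B(s'e_1,r+|s-s'|)$ gives $\psi(s')\le\psi(s)+|s-s'|$. The second claim holds because $H(s,v)\le1$, with equality for $s\ge v$.

It remains to show that $\int_0^v\psi^\alpha\,ds=D$. For $r>1$,

$$h(r)=V_{m-1}r^m\int_{-1/r}^1(1-y^2)^{(m-1)/2}\,dy\qquad(V_0=1),$$

so $h$ is $C^1$ there. Thus $s(a)=h(1/a)^{-1/m}$ is an increasing $C^1$ bijection from $(0,1)$ onto $(0,v)$. By homogeneity, $H(s(a),s(a)/a)=s(a)^mh(1/a)=1$, that is, $\psi(s(a))=s(a)/a$. Consequently

$$\int_0^v\psi^\alpha\,ds=\int_0^1\frac{h(1/a)^{-\alpha/m}}{a^\alpha}\cdot\frac{h(1/a)^{-1/m-1}h'(1/a)}{ma^2}\,da=D.\qquad\square$$

### 4.3 General Distributions

Fix $t\in(0,1)$ and put $\delta=bt$, so that $q(x,t)\le\delta$. Define

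$$Q(x)=\frac{p(x)^{1/m}q(x,t)}{t},\qquad g(x)=p(x)^{1-\alpha/m}\big(Q(x)^\alpha-v^\alpha\big).$$

By Lemma 2, both functions are bounded uniformly in $x$ and $t$. By the definition of $F$,

$$F(t)=A_0t^\alpha+t^\alpha\int_{\mathcal C}g\,dx. \tag{9}$$

The half-space counterpart of $g$, at depth $u\ge0$ from a point $z\in\partial\mathcal C$, is

$$G(z,u)=p(z)^{1-\alpha/m}\Big(\psi\big(p(z)^{1/m}u/t\big)^\alpha-v^\alpha\Big).$$

Since $b\ge vc_p^{1/m}$, it vanishes for $u\ge\delta$. Lemma 4 therefore gives

$$\int_0^{2\delta}G(z,u)\,du=\kappa t\,p(z)^{1-(\alpha+1)/m}. \tag{10}$$

**Lemma 5.** *Let $x\in\mathcal C$.*

*(a) If $B(x,\delta)\subset\mathcal C$, then $g(x)=O(t^\xi)$.*

*(b) Suppose that a point $z\in\partial\mathcal C$, a unit vector $n$ and a number $\varepsilon\ge0$ satisfy, for all $w\in B(z,4\delta)$,*

$$\langle w-z,n\rangle>\varepsilon\ \Longrightarrow\ w\in\mathcal C\ \Longrightarrow\ \langle w-z,n\rangle>-\varepsilon. \tag{11}$$

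*If $\|x-z\|\le3\delta$ and $u=\langle x-z,n\rangle\ge0$, then $g(x)=G(z,u)+O(t+\varepsilon/t)$.*

*Proof.* Write $q=q(x,t)$. In both parts we use that, for fixed $\beta>0$, we have $y^\beta-y_0^\beta=O(|y-y_0|)$ when $y\ge0$ is bounded and $y_0$ stays in a compact subset of $(0,\infty)$.

(a) By (A2), $p(w)=p(x)+\langle\nabla p(x),w-x\rangle+O(t^\xi)$ on $B(x,q)$. The linear term integrates to zero over this ball, so (2) gives $t^m=V_mq^m(p(x)+O(t^\xi))$. Since $q\le bt$, it follows that $Q(x)^m=v^m+O(t^\xi)$. Now raise this to the power $\alpha/m$.

(b) We have $B(x,q)\subset B(z,4\delta)$. By (11), the volume of $B(x,q)\cap\mathcal C$ lies between $H(u-\varepsilon,q)$ and $H(u+\varepsilon,q)$. It therefore equals $H(\tilde u,q)$ for some $\tilde u$ with $|\tilde u-u|\le\varepsilon$. Let $\tilde p$ be the average of $p$ over $B(x,q)\cap\mathcal C$. Then (2) reads $t^m=\tilde p\,H(\tilde u,q)$, which by homogeneity is the exact identity

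$$\tilde p^{1/m}q/t=\psi\big(\tilde p^{1/m}\tilde u/t\big).$$

By (A2), any fixed power of $\tilde p$ or of $p(x)$ differs from the same power of $p(z)$ by $O(t)$. The ratios $q/t$ and $u/t$ are bounded, and $\psi$ is 1-Lipschitz. Hence

$$Q(x)=\psi\big(p(z)^{1/m}u/t\big)+O(t+\varepsilon/t).$$

By Lemma 4, $v\le\psi\le2v$ on $[0,\infty)$, so we may raise this to the power $\alpha$. Subtract $v^\alpha$ and multiply by $p(x)^{1-\alpha/m}=p(z)^{1-\alpha/m}+O(t)$. □

## 5 PROOFS OF THEOREMS 1 AND 2

We first deduce Theorem 1 from Theorem 2. Put $t=T$ in Theorem 2 and take expectations. Lemma 3 gives (4) and (5). To obtain (6), consider two cases. If $\gamma^m\ge k/M$, then $(k/M)^{(\alpha+\xi)/m}\le\gamma^{\alpha+\xi}$. If $\gamma^m<k/M$, then, because $M\ge3$,

$$M^ke^{-\gamma^mM}\ge(M/e)^k\ge1\ge(k/M)^{(\alpha+\xi)/m}.$$

By (9) and Lemma 4, Theorem 2 is equivalent to

$$\int_{\mathcal C}g\,dx=\kappa t\int_{\partial\mathcal C}p^{1-(\alpha+1)/m}\,dS+O(t^\xi). \tag{12}$$

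Since $g$ is bounded, it suffices to prove (12) for small $t$.

### 5.1 Smooth Sets

*Proof of (12) under (A1).* By Lemma 1(a) and compactness, there are finitely many smooth functions $\chi_j$, each compactly supported in a chart, whose sum is 1 on a neighborhood of $\partial\mathcal C$. They do not depend on $t$. For small $t$, Lemma 5(a) gives $(1-\sum_j\chi_j)g=O(t^\xi)$ on $\mathcal C$. It is therefore enough to prove, for each $\chi=\chi_j$, that

$$\int_{\mathcal C}\chi g\,dx=\kappa t\int_{\partial\mathcal C}\chi\,p^{1-(\alpha+1)/m}\,dS+O(t^\xi). \tag{13}$$

Let $Z$ be the chart of $\chi$, and extend $\chi g$ by zero outside $\mathcal C\cap Z$. Take $t$ so small that $Z$ contains the $7\delta$-neighborhood of the support of $\chi$. For $y\in\Delta$ and $u>0$, put

$$z=(y,f(y)),\qquad J=\sqrt{1+\|\nabla f(y)\|^2},\qquad n=\frac{(-\nabla f(y),1)}{J},\qquad x=z+uJe_m.$$

Then $1\le J\le\sqrt2$, the height of $x$ is $uJ$, and $\langle x-z,n\rangle=u$. Since $dS(z)=J\,dy$, Fubini's theorem gives the exact formula

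$$\int_{\mathcal C}\chi g\,dx=\int_\Delta\int_0^\infty(\chi g)(x)\,J\,du\,dy=\int_{\partial\mathcal C\cap Z}\int_0^\infty(\chi g)(x)\,du\,dS(z). \tag{14}$$

If $u\ge2\delta$ and $\chi(x)\ne0$, then $B(x,\delta)\subset\mathcal C$ by (7). By Lemma 5(a), such points contribute $O(t^\xi)$ to (14).

If $u<2\delta$, then $\|x-z\|\le3\delta$, and we claim that

$$(\chi g)(x)=\chi(z)G(z,u)+O(t). \tag{15}$$

This is trivial if $\chi(x)=\chi(z)=0$. Otherwise $B(z,4\delta)\subset Z$, and in particular $x\in\mathcal C$. By Taylor's formula for $f$ at $y$, the height of a point $w\in B(z,4\delta)$ is $J\langle w-z,n\rangle+O(t^2)$. Thus (11) holds with $\varepsilon=O(t^2)$. Lemma 5(b) and $\chi(x)=\chi(z)+O(t)$ now give (15).

Integrate (15) over $0<u<2\delta$ and $z\in\partial\mathcal C\cap Z$. By (10), the result is the main term of (13) with an error $O(t^2)$. Since $\xi\le2$, this proves (13). □

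**Remark.** The second derivatives of $f$ served only to bound $\varepsilon$. If $\nabla f$ is merely Hölder continuous with exponent $\xi-1$, then $\varepsilon=O(t^\xi)$, the error in (15) becomes $O(t^{\xi-1})$, and (13) is unchanged. Under (A2), both theorems therefore hold for every bounded open set whose boundary is covered by charts of class $C^{1,\xi-1}$.

### 5.2 Polytopes

*Proof of (12) for polytopes.* Let $\Sigma$ be the set of $z\in\partial\mathcal C$ for which $B(z,4\delta)$ meets only one of the hyperplanes $\Pi_i$. For $z\in\Sigma$, Lemma 1(b) shows that $\mathcal C\cap B(z,4\delta)$ is a half-ball. Hence (11) holds with $\varepsilon=0$ and the inner normal $n=n(z)$. Put

$$W=\{z+un(z):z\in\Sigma,\ 0<u<2\delta\}\subset\mathcal C.$$

Each point $z+un(z)$ here has $z$ as its unique nearest boundary point. So $W$ is a finite disjoint union of right prisms, at most one for each side of each $\Pi_i$, and $dx=du\,dS(z)$ on $W$. Lemma 5(b) and (10) give

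$$\int_Wg\,dx=\kappa t\int_\Sigma p^{1-(\alpha+1)/m}\,dS+O(t^2). \tag{16}$$

A point of $\partial\mathcal C\setminus\Sigma$ lies on one hyperplane and within $4\delta$ of another. For small $t$ these two cannot be parallel. As $\mathcal C$ is bounded, $\partial\mathcal C\setminus\Sigma$ has area $O(t)$, and its $\delta$-neighborhood $N$ has volume $O(t^2)$. In particular, $\Sigma$ may be replaced by $\partial\mathcal C$ in (16).

Finally, let $x\in\mathcal C$ be such that $B(x,\delta)\not\subset\mathcal C$, and let $z$ be a nearest boundary point, so that $\|x-z\|<\delta$. If $z\in\Sigma$, then $x-z$ is a positive multiple of $n(z)$, and $x\in W$. Otherwise $x\in N$. Thus Lemma 5(a) applies at every point of $\mathcal C\setminus(W\cup N)$. Since $g$ is bounded,

$$\int_{\mathcal C\setminus W}|g|\,dx=O(t^\xi)+O(\lambda(N))=O(t^\xi).$$

Together with (16), this proves (12) and completes the proofs of both theorems. □
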